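# PAIRS TRADING WITH OPPORTUNITY COST AND UNKNOWN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal rules for pairs trading are usually derived from a fully specified model of the spread. We assume only that the spread reverts linearly at a known speed and has a known atomless marginal law with finite variance. The driving noise may be any martingale. The investor trades repeatedly, pays a transaction cost and a constant opportunity cost, and maximizes long-run expected profit. We prove a minimax theorem: fixed mixtures of barrier rules guarantee, up to an arbitrarily small error, the worst-case profit of an investor who knows the noise. Without opportunity cost, a single barrier rule is exactly minimax, and we give a formula for its guarantee. With opportunity cost, a single barrier rule is exactly minimax when the transaction cost is small enough and the law has a positive $C^1$ density near the break-even level.

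*Keywords:* Pairs trading; opportunity cost; model risk; minimax; transaction costs

2020 Mathematics Subject Classification: Primary 91G80; 60G40. Secondary 60G44

## 1. Introduction

In a pair trade, an investor buys one asset against a short sale of another and waits for the spread between them to return to its usual level. The expected reversion has to pay for the cost of trading, and for the return that the capital could have earned elsewhere. In practice, the decisions are made with barriers: the trade is opened at one level of the spread and closed at another.

The best known empirical study of such rules is [8]. Optimal liquidation of an Ornstein–Uhlenbeck spread under a stop-loss is solved in [7], and Lindberg [15] adds a constant opportunity cost. Entry and exit under transaction costs are treated in [2], [5] and [14]. The barriers in these papers are computed from the exact law of the noise. Changing that law is not harmless. With compound Poisson jumps, the optimality of a barrier is obtained in [13] only under conditions which appear to fail for some parameters.

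The present paper keeps the drift and the opportunity cost of [15], but makes no model for the noise. We assume that

$$dX(t)=-\mu X(t)\,dt+dM(t),\qquad X(t)\sim\pi\ \text{ for all } t, \tag{1}$$

where $M$ is an arbitrary martingale and $\pi$ is an atomless law with mean zero and finite variance. Thus, the investor knows the half-life and the histogram of the spread, but not its volatility or its jumps. We ask what long-run profit this knowledge guarantees, and how to earn it.

We prove that fixed mixtures of barrier rules come arbitrarily close to the worst-case profit of an investor who is told the model and may use any strategy (Theorem 1). Without opportunity cost, and with a transaction cost $k$ per round trip, this profit is

$$\max_{a\le 0\le b,\ b-a\ge k}\Big(1-\frac{k}{b-a}\Big)\big(A(a)+A(b)-A(0)\big),\qquad A(x)=\mu\int_x^\infty y\,\pi(dy).$$

If it is positive, it is secured by buying at $a$ and selling at $b$ (Theorem 2). With an opportunity cost $c$, one pair of barriers is exactly minimax for small $k$, provided that $\pi$ has a positive $C^1$ density near $-c/\mu$ (Theorem 3).

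When $\pi$ has a positive continuous density, stochastic volatility alone gives the same worst case (Theorem 4). Finally, suppose that $c=0$, that $\pi$ has mass arbitrarily close to the mean on both sides, and that $\mu$ is only a lower bound for the speed. Then one barrier moves to the mean (Theorem 5), which justifies the common practice of closing there. We do not treat a breakdown of mean reversion, the risk which motivates the stop-loss in [15].

The closest problem in spirit is that of Kardaras and Robertson [12], which is extended and applied to pairs trading in [4]. There, the volatility and the invariant law are known, the drift is not, and trading is free. Barrier rules are analyzed pathwise in [1]. For Gaussian $\pi$, the solutions of (1) are transforms of the 'fake Brownian motions' of [9], for which Hobson [10] minimizes the total variation. Related model-free bounds concern hedging under transaction costs [6] and Bermudan options [17].

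We borrow shadow prices from [11] and the linear programming view of ergodic control from [16]. Matchings between the negative and positive parts of a centered law are studied in [18].

The problem is stated in Section 2, and the minimax theorem is proved in Section 3. We find the barriers in Section 4 and vary the class of models in Section 5.

## 2. The optimal trading problem

Fix $\mu>0$, $c\ge0$, $k>0$, and an atomless law $\pi$ with mean zero and finite variance. Set

$$r(x)=-\mu x,\qquad \xi=-c/\mu,\qquad A(x)=\int_{-\infty}^x r\,d\pi .$$

The drift $r$ exceeds the opportunity cost precisely below the break-even level $\xi$. The function $A$ is continuous, vanishes at $\pm\infty$, and is largest at $0$. Monotonicity is meant in the weak sense.

A *model* is a càdlàg adapted process $X$, on a filtered space satisfying the usual conditions, such that (1) holds for some martingale $M$. Note that $M$ is square integrable. The filtration may be larger than that of $X$.

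A *strategy* is an adapted càdlàg process $u$ of finite variation, with values in $[0,1]$ and $u(0-)=0$. Let $U(T)$ be the total amount bought during $[0,T]$. The long-run profit in excess of the opportunity cost is

$$\Gamma(u)=\liminf_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T u(t-)\,dX(t)-c\int_0^Tu(t)\,dt-kU(T)\Big].$$

We define the value as

$$v=\inf_{\text{models}}\ \sup_u\ \Gamma(u). \tag{2}$$

In (2), the strategy is chosen after the model has been revealed.

For $a<b\le\infty$, the *barrier rule* $u^{a,b}$ changes the position to $1$ when $X\le a$ and to $0$ when $X\ge b$, and does not trade otherwise. A *ladder* is a finite sum $\sum_j w_ju^{a_j,b_j}$, where $w_j>0$, $\sum_j w_j\le1$, $a_j\le\xi<b_j$, and both $a_j$ and $b_j$ decrease in $j$.

A rule *guarantees* a number if $\Gamma$ is at least that number in every model. No rule can guarantee more than $v$. A rule which guarantees $v$ is called *minimax*.

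## 3. The solution

We begin with two verification inequalities. We say that $D$ has drift $\gamma$ if $D-\int\gamma\,dt$ is a martingale.

**Lemma 1.** *The following hold in every model.*

*(i) Let $D$ be a càdlàg process in $[0,k]$ with integrable drift $\gamma$, and let the law of $(X(t),\gamma(t))$ be independent of $t$. Then $\Gamma(u)\le\mathbb E(r(X)-c+\gamma)^+$ for every strategy $u$.*

*(ii) Let $u$ take finitely many values and trade finitely often in finite time. Let $\Psi(x,w)$ be convex and Lipschitz in $x$, with left derivative $\Psi_x$. Suppose that, at every trade,*

$$\Psi(X(t),u(t))-\Psi(X(t),u(t-))=k\,(u(t)-u(t-))^+. \tag{3}$$

*Then*

$$\Gamma(u)\ge\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[r(X)\Psi_x(X,u)+(r(X)-c)u\big]\,dt .$$

*Proof.* Integration by parts gives

$$0\le u(T)D(T)=\int_0^Tu(t-)\,dD+\int_{[0,T]}D\,du\le\int_0^Tu(t-)\,dD+kU(T).$$

The martingale part of $D$ has an integrable supremum on $[0,T]$. Hence, $-k\,\mathbb EU(T)\le\mathbb E\int_0^Tu\gamma\,dt$, which proves (i).

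For (ii), apply Itô's formula for convex functions [19, Chapter IV] between the trades, and (3) at the trades. This gives

$$\Psi(X(T),u(T))-\Psi(X(0),0)\ge\int_0^T\Psi_x(X(t-),u(t-))\,dX(t)+kU(T).$$

The expectation of the left-hand side is bounded in $T$, and the claim follows. ∎

A *chain model* is obtained by drawing a parameter at time $0$ and then running a stationary finite-state Markov chain $(X,D)$ which depends on that parameter. We require that $D\in[0,k]$, that $X$ has drift $r(X)$, and that the unconditional law of $X(t)$ is $\pi$. With $\gamma$ the drift of $D$, we call $\mathbb E(r(X)-c+\gamma)^+$ the *bound* of the model.

Let $v^*$ be the infimum of these bounds. If a bound is finite then $\gamma$ is integrable, since it has mean zero given the parameter. Lemma 1(i) therefore gives $v\le v^*$.

We search for chain models by linear programming. Let $m$ be a measure with positive masses at nonzero points $x_1<\dots<x_n$, such that $\int x\,dm=0$. Let $g$ be the smallest gap between these points. For an integer $N$, consider the states $s=(x,d)$ with $x\in\{x_1,\dots,x_n\}$ and $d\in\{0,k/N,\dots,k\}$, and write $s'=(x',d')$. Let $V_N(m)$ be the minimum of

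$$\sum_s\Big((r(x)-c)t_s+\sum_{s'}q_{ss'}(d'-d)\Big)^+$$

over all $t_s,q_{ss'}\ge0$ such that

$$\sum_d t_{(x,d)}=m(x),\qquad\sum_{s'}q_{ss'}=\sum_{s'}q_{s's},\qquad\sum_{s'}q_{ss'}(x'-x)=r(x)t_s. \tag{4}$$

Any $t$ which satisfies the first constraint is feasible together with $q_{ss'}=\mu t_st_{s'}/m(\mathbb R)$. Putting all of $t$ on $d=0$ shows that $0\le V_N(m)\le\int r^+dm$. Also, $V_{2N}\le V_N$.

By linear programming duality, there are numbers $\lambda(x)$, $f_s$, $p_s$ and $h_s\in[0,1]$ such that $\int\lambda\,dm=V_N(m)$ and

$$f_{s'}\ge f_s+p_s(x'-x)-h_s(d'-d), \tag{5}$$

$$\lambda(x)\le r(x)p_s+(r(x)-c)h_s \tag{6}$$

for all $s,s'$. Here $\lambda,f,p$ are the multipliers of (4), and $h$ comes from the identity $y^+=\max_{0\le h\le1}hy$. Adding (5) to the same inequality with $s$ and $s'$ interchanged gives

$$(p_{s'}-p_s)(x'-x)\ge(h_{s'}-h_s)(d'-d). \tag{7}$$

Next, we write $\pi$ as an average of such measures $m$. Let $0<\varepsilon<1$ and $J=\lceil\varepsilon^{-2}\rceil$. Cut each open half-line into intervals $C_0^\pm,\dots,C_J^\pm$, called cells and numbered towards the origin, so that

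$$\int_{C_0^\pm\cup\dots\cup C_j^\pm}|r|\,d\pi=A(0)(1+\varepsilon)^{j-J}.$$

The numbers $e_j=\int_{C_j^\pm}|r|\,d\pi$ are at most $\varepsilon A(0)$. They satisfy $e_0+e_1=(1+\varepsilon)e_0$, and $e_{j+1}=(1+\varepsilon)e_j$ for $j\ge1$.

An *$\varepsilon$-sample* is a measure $m$ with one atom $y_j^\pm$ in each cell, of mass $e_j/|r(y_j^\pm)|$. It satisfies $\int x\,dm=0$ and $\int r^+dm=A(0)$. Define $y(x)=y_{j-1}^\pm$ on $C_j^\pm$ for $j\ge1$, and $y(x)=y_0^\pm$ on $C_0^\pm$. Put $\rho(x)=x/y(x)$. The relations between the $e_j$ give

$$\int_{\{y(x)=y_j^\pm\}}\rho\,d\pi=(1+\varepsilon)\,m(y_j^\pm),\qquad j<J. \tag{8}$$

**Lemma 2.** *As $\varepsilon\to0$, uniformly over $\varepsilon$-samples, cells $C$ and intervals $I$,*

$$\pi(C)=o(1),\quad\int(1-\rho)^+d\pi=o(1),\quad\int_Ir\,dm=\int_Ir\,d\pi+o(1),\quad m(I)\ge\pi(I)-o(1).$$

*Proof.* The first claim holds because $e_j\le\varepsilon A(0)$ and $\pi(\{0\})=0$.

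The integral of $|r|\,d\pi$ between $x$ and $y(x)$ is at most $2\varepsilon A(0)$. For $\pi$-almost every $x$, every one-sided neighborhood of $x$ has positive mass. For such $x$, we have $y(x)\to x$ uniformly over the samples. Dominated convergence gives the second claim.

The measures $r\,dm$ and $r\,d\pi$ give the same mass to each cell, which proves the third claim.

Finally, (8) gives $(1+\varepsilon)m(I)\ge\pi(y(x)\in I)-o(1)$. The points $x\in I$ with $y(x)\notin I$ lie in a bounded number of cells, and the fourth claim follows. ∎

**Lemma 3.** *For every $\varepsilon$ there is an $\varepsilon$-sample $m$ such that $V_N(m)\ge v^*$ for all $N=1,2,4,\dots$.*

*Proof.* Draw each $y_j^\pm$ from the law $|r|\,d\pi/e_j$ on its cell. Then $\mathbb Em=\pi$. Fix $N$, and choose an optimal $(t,q)$ as a Borel function of $m$. This is possible since the program has finitely many bases.

Mix this solution, with weight $\eta>0$, with the feasible solution above for $t_s=m(x)/(N+1)$. All $t_s$ are then positive. By convexity, the expected objective is at most $\mathbb EV_N(m)+\eta(A(0)+\mu k)$.

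Now draw $m$ from its law weighted by $m(\mathbb R)$. Run the chain with jump rates $q_{ss'}/t_s$ from the initial law $t/m(\mathbb R)$. By (4), the chain is stationary and $X$ has drift $r(X)$. The law of $X(t)$ is $\mathbb Em=\pi$, and the bound of this model is the expected objective.

Hence, $v^*\le\mathbb EV_N(m)$. The functions $V_N$ are bounded and decrease along the powers of two, so $v^*\le\mathbb E\inf_NV_N(m)$. Some outcome $m$ therefore has the stated property. ∎

The main step is to turn the multipliers into a ladder.

**Lemma 4.** *Suppose that (5) and (6) hold, and let $\eta=k/(Ng^2)$. There are decreasing functions $0\le\alpha\le\beta\le1$, a ladder $u$ with $\alpha(X)\le u\le\beta(X)$, and a function $\Psi$ as in Lemma 1(ii), with the following property.*

*Given $w\in[0,1]$, let $w_i$ be the point of $[\alpha(x_i),\beta(x_i)]$ nearest to $w$. Then $\Psi(\cdot,w)$ has a subgradient $P$ at $x_i$ such that*

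$$r(x_i)P+(r(x_i)-c)w_i\ge\lambda(x_i)-2\eta\mu x_i^2. \tag{9}$$

*For $i=1$ and $i=n$, this $P$ is the slope of $\Psi(\cdot,w)$ on $(-\infty,x_1)$ and on $(x_n,\infty)$, respectively.*

*Proof.* **Step 1: a first potential.** By (7), $h_{(x_i,d)}$ decreases in $d$. Put

$$\alpha_i=h_{(x_i,k)},\qquad\beta_i=h_{(x_i,0)},\qquad\Phi_i(w)=\min_d\big(f_{(x_i,d)}+wd\big)+\eta x_i^2 .$$

For $s=(x_i,d)$ and $s'=(x_j,d')$, inequality (5) reads

$$f_{s'}+wd'\ge f_s+wd+p_s(x_j-x_i)+(w-h_s)(d'-d). \tag{10}$$

The last term is nonnegative if $w\le\alpha_i$ and $d=k$, and also if $w\ge\beta_i$ and $d=0$. Taking $j=i$ shows that these values of $d$ attain the minimum in $\Phi_i$. Therefore,

$$\begin{aligned}&\Phi_i(w)\text{ increases, and is constant on }[\beta_i,1];\\&\Phi_i(w)-kw\text{ decreases, and is constant on }[0,\alpha_i].\end{aligned} \tag{11}$$

If $\alpha_i<w<\beta_i$ then $w$ is a convex combination of the values $h_s$ at two neighboring values of $d$. Average (10) and (6) with these weights. Then $d'$ cancels from the last term of (10), and that term is at least $-k/N$. This is at least $-\eta(x_j-x_i)^2$ for $j\ne i$.

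In each of the three cases, add $2\eta x_i$ to the chosen or averaged $p_s$, and call the result $P_i(w)$. With $\hat w$ the point of $[\alpha_i,\beta_i]$ nearest to $w$, we obtain

$$\Phi_j(w)\ge\Phi_i(w)+P_i(w)(x_j-x_i)\quad\text{for all }j, \tag{12}$$

$$r(x_i)P_i(w)+(r(x_i)-c)\hat w\ge\lambda(x_i)-2\eta\mu x_i^2. \tag{13}$$

**Step 2: the ladder.** Define

$$\alpha(x)=\max\{\alpha_i:x\le x_i\le\xi\},\qquad\beta(x)=\min\{\beta_i:\xi<x_i\le x\},$$

with $\max\emptyset=0$ and $\min\emptyset=1$. For each $y\in(0,\max\alpha)$, write $\{\alpha>y\}=(-\infty,a_y]$ and $\{\beta<y\}=[b_y,\infty)$, where $b_y=\infty$ is allowed. Both $a_y$ and $b_y$ are decreasing step functions of $y$, and $a_y\le\xi<b_y$. Hence, $u=\int u^{a_y,b_y}dy$ is a ladder. Its components decrease in $y$, so $u(t)$ is the point of $[\alpha(X(t)),\beta(X(t))]$ nearest to $u(t-)$.

**Step 3: the function $\Psi$.** Set

$$\Psi(x_i,w)=\Phi_i(w_i)-k(w_i-w)^+ .$$

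Interpolate linearly in $x$, and extend with slope $P_1(w_1)$ to the left and $P_n(w_n)$ to the right.

By definition, $\Psi(x_i,w)-kw$ is constant for $w\le\alpha(x_i)$, and $\Psi(x_i,w)$ is constant for $w\ge\beta(x_i)$. On $(x_{i-1},x_i]$ we have $\alpha(x)=\alpha(x_i)\le\alpha(x_{i-1})$. On $[x_i,x_{i+1})$ we have $\beta(x)=\beta(x_i)\ge\beta(x_{i+1})$. A trade to the left of $x_1$ does not change $w_1$, and a trade to the right of $x_n$ does not change $w_n$. Hence, (3) holds at every trade.

We claim that $P=P_i(w_i)$ satisfies $\Psi(x_j,w)\ge\Psi(x_i,w)+P(x_j-x_i)$ for $j=i\pm1$. This proves both that $\Psi(\cdot,w)$ is convex and that $P$ is a subgradient. Put $B(y)=\Phi_j(y)-k(y-w)^+$. By (12), it is enough to show that $B(w_j)\ge B(w_i)$.

By (11), $B$ increases on $[0,w]$ and decreases on $[w,1]$. This settles the case in which $w_j$ lies between $w$ and $w_i$. Otherwise, suppose that $w_j>w$. Then $\alpha(x_j)=w_j>w_i\ge\alpha(x_i)$, which forces $i=j+1$ and $\alpha(x_j)=\alpha_j$. Now (11) gives $B(w_j)=B(w)=\max B$. If instead $w_j<w$, we find in the same way that $w_j=\beta_j$, with the same conclusion.

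It remains to check (9). If $x_i\le\xi$ then $w_i\ge\alpha_i$ and $r(x_i)\ge c$. If $x_i>\xi$ then $w_i\le\beta_i$ and $r(x_i)<c$. In both cases, (13) applied at $w_i$ implies (9). ∎

**Theorem 1.** *For every $\delta>0$ there is a ladder which guarantees $v-\delta$. Hence,*

$$\sup_{\text{ladders}}\ \inf_{\text{models}}\Gamma\ =\ \inf_{\text{models}}\ \sup_{\text{strategies}}\Gamma .$$

*Moreover, $v=v^*$.*

*Proof.* Take $m$ from Lemma 3, optimal multipliers for $V_N(m)$, and the ladder of Lemma 4. Write $\tilde\lambda(x)=\lambda(x)-2\eta\mu x^2$.

Fix $x\neq0$ outside the sample, and $w\in[\alpha(x),\beta(x)]$. Let $x_i=y(x)$, and let $P$ be as in (9). Either $x$ lies between $x_i$ and $0$, or $x_i$ is an outermost point and $x$ lies beyond it. In both cases, $r(x)\Psi_x(x,w)\ge r(x)P$. Since $r(x)=\rho(x)r(x_i)$, inequality (9) gives

$$r(x)\Psi_x(x,w)+(r(x)-c)w\ge\rho(x)\tilde\lambda(y(x))-(|r(x)|+c)|w-w_i|-c(1-\rho(x))^+ .$$

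Here $|w-w_i|\le|\alpha(x)-\alpha(y(x))|+|\beta(x)-\beta(y(x))|$. The functions $\alpha$ and $\beta$ are monotone, and $x$ and $y(x)$ lie in the same or adjacent cells. Thus, the suremum of this bound over each cell, summed over the cells, is at most $4$. By Lemma 2, both error terms have $\pi$-integral $o(1)$ as $\varepsilon\to0$, uniformly in $N$. Lemma 1(ii) and (8) now show that, in every model,

$$\Gamma(u)\ge(1+\varepsilon)\sum_{j<J,\ \pm}\tilde\lambda(y_j^\pm)\,m(y_j^\pm)-o(1).$$

Two points are missing from the sum. Let $p^\pm$ be the multipliers at the states $(y_J^\pm,0)$. We have $p^-\le p^+$ by (7), so (6) gives

$$\sum_\pm\lambda(y_J^\pm)\,m(y_J^\pm)\le e_J(p^-+1)-e_Jp^+\le\varepsilon A(0).$$

The ladder therefore guarantees

$$(1+\varepsilon)\Big(v^*-\varepsilon A(0)-2\eta\mu\int x^2dm\Big)-o(1).$$

Choose $\varepsilon$ small and then $N$ large. The guarantee comes arbitrarily close to $v^*$. Since no guarantee exceeds $v$, and $v\le v^*$, the proof is complete. ∎

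## 4. The optimal barriers

For $a<b$ and $z\in[a,b]$, write $\theta=\theta(a,b)=1-k/(b-a)$ and

$$G(a,b,z)=\theta\,\big(A(a)+A(b)-A(z)\big)-c\,\pi\big((-\infty,a]\cup(z,b)\big).$$

**Lemma 5.** *If $b-a>k$, $z\in[a,b]$ and $\theta r(z)=c$, then $u^{a,b}$ guarantees $G(a,b,z)$.*

*Proof.* The functions

$$\Psi(x,1)=(1-\theta)\big((x-b)^+-x\big),\qquad\Psi(x,0)=(1-\theta)\big((x-a)^+-x\big)-k$$

satisfy (3). We have $X<b$ when $u=1$, and $X>a$ when $u=0$. Hence, $\Psi_x(X,u)=-(1-\theta)u$, and the integrand in Lemma 1(ii) is $(\theta r(X)-c)u$. It is at least $\theta r(X)-c$ on $(-\infty,a]\cup(z,b)$, and nonnegative elsewhere. ∎

To obtain upper bounds, we show that the multipliers contain a random pair of barriers. Fix $z\in[x_1,x_n)$. For a sample point $x$, let $f_x,p_x,h_x$ be the multipliers at the state $(x,k)$ if $x\le z$, and at $(x,0)$ if $x>z$.

For $p\in\mathbb R$, let $a(p)$ and $b(p)$ be the smallest minimizers in

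$$L(p)=\min_{x\le z}(f_x-px),\qquad R(p)=\min_{x>z}(f_x-px),$$

respectively. The function $H=(R-L)/k$ is piecewise linear, with slope $-(b(p)-a(p))/k<0$. Define $p^1<p^0$ by $H(p^1)=1$ and $H(p^0)=0$. Then

$$\nu(dp)=k^{-1}\big(b(p)-a(p)\big)\mathbf 1(p^1<p<p^0)\,dp$$

is a probability measure.

**Lemma 6.** *(i) If $x\le z$ then $a(p)\le x$ for $p<p_x$, and $a(p)\ge x$ for $p>p_x$. Moreover, $h_x\le H(p_x)$, $p_x\le p^0$ and $h_x\le\nu(p>p_x)$.*

*(ii) If $x>z$ then $b(p)\le x$ for $p<p_x$, and $b(p)\ge x$ for $p>p_x$. Moreover, $h_x\ge H(p_x)$, $p_x\ge p^1$ and $h_x\ge\nu(p>p_x)$.*

*Proof.* Let $x\le z$. By (5) with $x'\le z$, the point $x$ attains the minimum in $L(p_x)$. Minimizers increase with $p$, which gives the first claim. By (5) with $x'>z$, we have $R(p_x)\ge L(p_x)+kh_x$. The remaining claims follow since $0\le h_x\le1$. The proof of (ii) is symmetric. ∎

**Theorem 2.** *If $c=0$ then, for every $k>0$,*

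$$v=\max_{a\le0\le b,\ b-a\ge k}\Big(1-\frac k{b-a}\Big)\big(A(a)+A(b)-A(0)\big). \tag{14}$$

*If $v>0$ then $u^{a,b}$ is minimax for every maximizing pair.*

*Proof.* The expression in (14) is continuous and vanishes when $b-a=k$. Its positive part tends to $0$ at infinity. Hence, the maximum exists, and Lemma 5 with $z=0$ gives the lower bound.

For the upper bound, take $m$ from Lemma 3 and let $z=0$. The measure $|r|\,dm$ has mass $A(0)$ on each half-line. Let $Q(dx,dx')$ be the increasing coupling of these two parts, so that the most negative points are matched with the smallest positive ones. For $a<0<b$,

$$Q(x\le a,\ x'\ge b)\le\big(A(a)+A(b)-A(0)\big)^++2\varepsilon A(0). \tag{15}$$

We have $V_N(m)=\int\Delta\,dQ$, where $\Delta(x,x')=\lambda(x)/|r(x)|+\lambda(x')/|r(x')|$. By (6),

$$\Delta(x,x')\le(p_s+h_s)-(p_{s'}+h_{s'})$$

for any states $s$ and $s'$ over $x$ and $x'$. We distinguish three cases.

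If $x'-x\le k$, choose $d-d'$ within $k/N$ of $x'-x$. Then (7) gives $\Delta\le k/(Ng)$.

If $x'-x>k$ and $p_x\ge p_{x'}$, Lemma 6 gives $b(p)-a(p)\ge x'-x>k$ on $(p_{x'},p_x)$. Hence,

$$\Delta\le p_x-p_{x'}+H(p_x)-H(p_{x'})\le0 .$$

If $x'-x>k$ and $p_x<p_{x'}$, Lemma 6 gives

$$\Delta\le\nu\big((p_x,p_{x'})\big)-(p_{x'}-p_x)\le\int_{(p_x,p_{x'})}\theta(a(p),b(p))\,\nu(dp),$$

and on this interval $x\le a(p)$ and $x'\ge b(p)$.

In all cases,

$$\Delta(x,x')\le\int\theta(a(p),b(p))^+\,\mathbf 1\big(x\le a(p),\ x'\ge b(p)\big)\,\nu(dp)+\frac k{Ng}.$$

Integrate with respect to $Q$ and use (15). Letting $N\to\infty$ and then $\varepsilon\to0$ proves (14). ∎

We now include the opportunity cost. Put

$$G^+(a,b,z)=G(a,b,z)+\int_{\{b<x<\xi\}}(r-c)\,d\pi,$$

so that $G^+=G$ when $b\ge\xi$.

**Theorem 3.** *Let $c\ge0$.*

*(i) If $z\le\xi$ and $A(z)>0$ then $v\le\sup_{a\le z<b}G^+(a,b,z)$. If the supremum is attained at a pair with $b\ge\xi$, $b-a>k$ and $\theta r(z)=c$, then $u^{a,b}$ is minimax and $v=G(a,b,z)$.*

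*(ii) Suppose that $\pi$ has a positive $C^1$ density $\varphi$ near $\xi$. Then such a triple $(a,b,z)$ exists for all sufficiently small $k$. It satisfies $z=\xi/\theta$ and*

$$(\theta r(a)-c)\varphi(a)=(c-\theta r(b))\varphi(b)=\frac{k\,(A(a)+A(b)-A(z))}{(b-a)^2}. \tag{16}$$

*As $k\to0$,*

$$\xi-a\sim b-\xi\sim\ell:=\Big(\frac{kA(\xi)}{4\mu\varphi(\xi)}\Big)^{1/3},\qquad\int(r-c)^+d\pi-v\sim\frac{3kA(\xi)}{4\ell}.$$

*Proof.* (i) Take $m$ from Lemma 3. For small $\varepsilon$, it has points on both sides of $z$. Let $S(p)=\{x:p_x<p\}$. By Lemma 6, for almost every $p$, this is the set of sample points in $(-\infty,a(p)]\cup(z,b(p))$, except possibly for $a(p)$ and $b(p)$ themselves. Since $\int r\,dm=0$,

$$\int r(x)p_x\,m(dx)=-\int_{\mathbb R}\Big(\int_{S(p)}r\,dm\Big)dp .$$

For $p<p^1$, the set $S(p)$ contains no point above $z$. For $p>p^0$, it contains every point up to $z$. In both cases it is an initial segment of the sample, so the inner integral is nonnegative. These values of $p$ may be dropped in an upper bound.

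Lemma 6 also gives $(r(x)-c)h_x\le(r(x)-c)\nu(p>p_x)$, unless $z<x<\xi$. In that case we use $h_x\le1$. Thus, (6) yields

$$v\le\int\Big[\int_{S(p)\cup(z,\xi)}(r-c)\,dm-\frac k{b(p)-a(p)}\int_{S(p)}r\,dm\Big]\nu(dp).$$

The first term in the bracket is at most $A(0)$. If $b(p)-a(p)$ and $\varepsilon$ are small then $\int_{S(p)}r\,dm\ge A(z)/2$. Hence, the bracket is negative when $b(p)-a(p)$ is below a constant independent of $\varepsilon$. Otherwise, Lemma 2 shows that it is at most $G^+(a(p),b(p),z)+o(1)$.

The supremum of $G^+$ is nonnegative, as is seen by letting $a\to-\infty$ and $b\downarrow z$. The upper bound follows, and Lemma 5 gives the rest of (i).

(ii) Let $K(x)=\int_{-\infty}^x(r-c)\,d\pi$. It increases up to $\xi$ and decreases afterwards, and $K''(\xi)=-\mu\varphi(\xi)<0$. We have

$$G^+(a,b,z)=K(a)+K(b\vee\xi)-K(z)-\frac{k\,(A(a)+A(b)-A(z))}{b-a}.$$

Put $\delta=k^{1/3}$, $a=\xi+\delta\bar a$ and $b=\xi+\delta\bar b$. Let $z$ range over $I=[\xi-\delta^{3/2},\xi]$, so that $K(\xi)-K(z)=O(\delta^3)$. The estimates below are uniform over $z\in I$.

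If $a$ or $b$ lies outside a small fixed neighborhood of $\xi$ then, for small $k$, $G^+$ is below $K(\xi)$ by a fixed amount. Inside the neighborhood, for some constant $c_1>0$,

$$\frac{G^+-K(\xi)}{\delta^2}\le-c_1\big(\bar a^2+(\bar b^+)^2\big)-\frac{A(\xi)}{2(\bar b-\bar a)}+O(\delta).$$

Also $\bar b\ge-\delta^{1/2}$, and the left-hand side is bounded at $(\bar a,\bar b)=(-1,1)$. Hence, maximizers exist and lie in a fixed compact convex subset of $\{\bar a<\bar b\}$.

On this set, extend $G$ by its formula in terms of $K$ and $A$. Then $(G-K(\xi))/\delta^2$ converges, together with two derivatives, to

$$-\frac{\mu\varphi(\xi)}2(\bar a^2+\bar b^2)-\frac{A(\xi)}{\bar b-\bar a}.$$

This function has a negative definite Hessian. Its maximum is at $-\bar a=\bar b=\ell/\delta$ and equals $-3A(\xi)\delta/(4\ell)$.

Since $G^+-G=O(\delta^3)$ for $b>z$, the maximizers of $G^+$ converge to that point. For small $k$ they satisfy $a<z\le\xi<b$ and $b-a>k$, and they are critical points of a strictly concave function. The maximizer $(a(z),b(z))$ is therefore unique, is continuous in $z$, and solves (16).

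Finally, $1-\theta(a(z),b(z))=O(\delta^2)$. The continuous map $z\mapsto\xi/\theta(a(z),b(z))$ thus takes $I$ into itself. At a fixed point, $\theta r(z)=c$, and (i) applies. ∎

Suppose that $\pi$ is the stationary law of the Ornstein–Uhlenbeck spread in [15], which is normal with variance $s^2=\sigma^2/(2\mu)$. Then $A=\mu s^2\varphi$, and the minimax barriers are asymptotically

$$-\frac c\mu\pm\Big(\frac{\sigma^2k}{8\mu}\Big)^{1/3}.$$

For Brownian noise and $c=0$, the optimal half-width is asymptotically $(3\sigma^2k/(4\mu))^{1/3}$; see [5, Equation (13)]. Uncertainty about the noise thus makes the band *narrower*, by the factor $6^{1/3}$.

## 5. Other classes of models

Chain models jump, and they need not be ergodic. Neither feature is responsible for the value.

**Theorem 4.** *The infimum in (2) is unchanged if it is restricted to stationary ergodic models. If $\pi$ has a continuous, strictly positive density, it is also unchanged if it is instead restricted to models of the form $dX=-\mu X\,dt+\sigma(t)\,dW$, with $W$ a Brownian motion.*

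*Proof.* By Theorem 1, there is a chain model with bound at most $v+\eta$, for any small $\eta>0$. Multiply its jump rates by $1-\eta$. At the times of an independent Poisson process with rate $\eta\mu$, redraw the parameter and the state from their joint stationary law.

The new process regenerates, so it is ergodic. The drift of $X$ is still $r(X)$, and the drift of $D$ is at most $(1-\eta)\gamma+\eta\mu k$. Lemma 1(i) bounds the profit by $v+O(\eta)$, which proves the first claim.

For the second claim, return to the chain model. Condition its parameter on an event of probability at least $1-\eta$ on which $|X|$ and $|\gamma|$ are bounded by a constant $C$. The new marginal law satisfies $\pi_0\le\pi/(1-\eta)$, and the bound is at most $(v+\eta)/(1-\eta)$.

We first remove the jumps. Take a time grid $(t_j)$ with mesh $\tau$ and a uniformly distributed offset. Construct the chain so that its path on $[t_j,t_{j+1}]$ is a measurable function of the parameter, the state at $t_j$, and a Brownian increment $W(t_{j+1})-W(t_j)$. Let $(\mathcal G_t)$ be generated by $W$ and the initial data. On $[t_j,t_{j+1}]$, define

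$$\tilde X(t)=e^{\mu(t_{j+1}-t)}\,\mathbb E[X(t_{j+1})\mid\mathcal G_t],\qquad\tilde D(t)=\mathbb E\Big[D(t_{j+1})-\int_t^{t_{j+1}}\gamma\,ds\ \Big|\ \mathcal G_t\Big].$$

These processes agree with $X$ and $D$ on the grid. Hence, $e^{\mu t}\tilde X(t)$ is a martingale, and so a stochastic integral with respect to $W$. The law of $\tilde X(t)$ does not depend on $t$, and $\mathbb E|\tilde X(t)-X(t)|\to0$ as $\tau\to0$.

The process $\tilde D$ has drift $\mathbb E[\gamma(t)\mid\mathcal G_t]$ and lies in $[-C\tau,k+C\tau]$. Mapping it affinely into $[0,k]$ changes the drift by $O(\tau)$. By Jensen's inequality, the bound increases by $o(1)$ as $\tau\to0$.

Next, we restore the marginal law. Add to $\tilde X$ an independent stationary diffusion with drift $-\mu y$ and squared volatility $\mu(\varepsilon^2-y^2)/2$. Its density is proportional to $(\varepsilon^2-y^2)^+$, and it adds at most $\mu\varepsilon$ to the bound.

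The sum has a continuous density $\varphi_1$, supported in a fixed compact set. As $\tau\to0$, this density converges uniformly to the corresponding smoothing of $\pi_0$. Let $\varphi$ be the density of $\pi$. For small $\varepsilon$ and then small $\tau$, we may therefore write

$$\varphi=(1-2\eta)\varphi_1+2\eta\varphi_2,$$

where $\varphi_2$ is a positive continuous density with mean zero and finite variance.

Put $A_2(x)=\int_{-\infty}^xr\varphi_2\,dy$, and consider, as in [3], the diffusion with drift $r$ and squared volatility $2A_2/\varphi_2$. Its scale density is $1/A_2$, so it is recurrent with invariant density $\varphi_2$. Its squared volatility has finite mean, so its noise is a martingale.

At time $0$, choose this stationary diffusion with probability $2\eta$, and the sum above otherwise. The result is a model of the required form with marginal law $\pi$. With $D=0$ on the first event, that event contributes at most $\int|r|\,2\eta\varphi_2\,dx$ to the bound. This tends to $0$ with $\eta$, since $2\eta\varphi_2\le\varphi$. Lemma 1(i) completes the proof. ∎

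We finally enlarge the class. A *fast model* is defined by (1), with $\mu$ replaced by any bounded progressively measurable process $\mu(t)\ge\mu$.

**Theorem 5.** *Let $c=0$, and suppose that $\pi$ gives positive mass to $(-\eta,0)$ and to $(0,\eta)$ for every $\eta>0$. Then*

$$\inf_{\text{fast models}}\ \sup_u\ \Gamma(u)=\max_{|x|\ge k}\Big(1-\frac k{|x|}\Big)A(x). \tag{17}$$

*If the maximum is positive and attained at $x$, then at least this profit is earned in every fast model by $u^{x,0}$ when $x<0$, and by $u^{0,x}$ when $x>0$.*

*Proof.* Lemma 1 remains valid with the drift $-\mu(t)X$ in place of $r(X)$. For $u=u^{x,0}$, the function $\Psi$ of Lemma 5 gives the integrand $-\theta\mu(t)Xu$. This is at least $\theta r(X)\mathbf 1(X\le x)$. For $u=u^{0,x}$, subtract the linear function with slope $\theta$ from $\Psi$. The integrand becomes $\theta\mu(t)X(1-u)$, which is at least $\theta|r(X)|\mathbf 1(X\ge x)$. In both cases, $\Gamma(u)\ge\theta A(x)$.

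For the upper bound, let $\eta<k/2$. Choose a bounded function $\zeta\ge1$, equal to $1$ outside $(-\eta,\eta)$, such that $|r|\zeta\,d\pi$ has mass $2A(0)$ on each half-line. Put $Z=\int\zeta\,d\pi$ and $A_\zeta(x)=\int_{-\infty}^xr\zeta\,d\pi$.

Take a chain model for the law $\zeta\pi/Z$. Multiply the jump rates out of each state by $\zeta(X)$, and weight the joint law of the parameter and the state by $Z/\zeta(X)$. This gives a stationary fast model with marginal law $\pi$. Its bound is $Z$ times the original one.

By Theorems 1 and 2, the left-hand side of (17) is therefore at most

$$\max_{a\le0\le b,\ b-a\ge k}\theta(a,b)\big(A_\zeta(a)+A_\zeta(b)-2A(0)\big).$$

We have $A_\zeta\le2A(0)$ everywhere, and $A_\zeta=A$ outside $(-\eta,\eta)$. If $a\le-\eta$ and $b\ge\eta$, the expression is nonpositive. If $b<\eta$, it is at most $(1-k/(|a|+\eta))A(a)$. The case $a>-\eta$ is symmetric. Letting $\eta\to0$ proves (17). ∎

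For a normal law with variance $s^2$, the maximizers in (17) are $\pm x$, where

$$x^2(x-k)=ks^2 .$$

When $c=0$, allowing positions in $[-1,1]$ simply doubles the value, and $u^{-x,0}+u^{0,x}-1$ is then minimax over the fast models. Apart from its initial position, this is the familiar rule which goes long at $-x$, goes short at $x$, and closes either trade at the mean.

For $c>0$ and general $k$, Theorem 1 reduces the problem to ladders, and Theorem 3(i) gives a sufficient condition for one pair of barriers to be minimax. We have not determined whether one pair always suffices.

## References

[1] ANANOVA, A., CONT, R. AND XU, R. (2020). Model-free analysis of dynamic trading strategies. Preprint, arXiv:2011.02870.

[2] BERTRAM, W. K. (2010). Analytic solutions for optimal statistical arbitrage trading. *Physica A* **389**, 2234–2243.

[3] BIBBY, B. M., SKOVGAARD, I. M. AND SØRENSEN, M. (2005). Diffusion-type models with given marginal distribution and autocorrelation function. *Bernoulli* **11**, 191–220.

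[4] BINKERT, B., ITKIN, D., MANGERS BASTIAN, P. AND TEICHMANN, J. (2026). Stochastic factors can matter: improving robust growth under ergodicity. Preprint, arXiv:2512.24906.

[5] DE LATAILLADE, J., DEREMBLE, C., POTTERS, M. AND BOUCHAUD, J.-P. (2012). Optimal trading with linear costs. Preprint, arXiv:1203.5957.

[6] DOLINSKY, Y. AND SONER, H. M. (2014). Robust hedging with proportional transaction costs. *Finance Stoch.* **18**, 327–347.

[7] EKSTRÖM, E., LINDBERG, C. AND TYSK, J. (2011). Optimal liquidation of a pairs trade. In *Advanced Mathematical Methods for Finance*, Springer, Heidelberg, pp. 247–255.

[8] GATEV, E., GOETZMANN, W. N. AND ROUWENHORST, K. G. (2006). Pairs trading: performance of a relative-value arbitrage rule. *Rev. Financial Studies* **19**, 797–827.

[9] HAMZA, K. AND KLEBANER, F. C. (2007). A family of non-Gaussian martingales with Gaussian marginals. *J. Appl. Math. Stoch. Anal.* **2007**, 92723.

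[10] HOBSON, D. (2016). Mimicking martingales. *Ann. Appl. Prob.* **26**, 2273–2303.

[11] JOUINI, E. AND KALLAL, H. (1995). Martingales and arbitrage in securities markets with transaction costs. *J. Econom. Theory* **66**, 178–197.

[12] KARDARAS, C. AND ROBERTSON, S. (2021). Ergodic robust maximization of asymptotic growth. *Ann. Appl. Prob.* **31**, 1787–1819.

[13] LARSSON, S., LINDBERG, C. AND WARFHEIMER, M. (2013). Optimal closing of a pair trade with a model containing jumps. *Appl. Math.* **58**, 249–268.

[14] LEUNG, T. AND LI, X. (2015). Optimal mean reversion trading with transaction costs and stop-loss exit. *Internat. J. Theoret. Appl. Finance* **18**, 1550020.

[15] LINDBERG, C. (2014). Pairs trading with opportunity cost. *J. Appl. Prob.* **51**, 282–286.

[16] MANNE, A. S. (1960). Linear programming and sequential decisions. *Management Sci.* **6**, 259–267.

[17] MISIRPASHAYEV, T. (2026). Constructive model-free lower bound for Bermudan options. Preprint, arXiv:2611.38922.

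[18] PINELIS, I. (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Prob.* **14**, 663–727.

[19] PROTTER, P. E. (2005). *Stochastic Integration and Differential Equations*, 2nd edn. Springer, Berlin.
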